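# Critical sample sizes for strong edges in well-conditioned Gaussian networks with hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hubs weighted graphical lasso of McGillivray, Khalili and Stephens is known to be consistent when the sample size $n$ is large compared with $(p+q)\log p$, where $p$ is the number of nodes and $q$ the number of edges. We determine how far any method can lower this requirement when the goal is to find the edges of fixed strength and the eigenvalues of the precision matrix lie in a fixed positive interval. Suppose that node $j$ has degree at most $d_j$, where $d_j\ge2$. Let $h$ be the largest integer such that at least $h$ nodes have $d_j\ge\sqrt h$, and put $N_{ij}=\min\{d_i,d_j,\max(\sqrt p,h)\}$. For every such degree profile and every pair, a polynomial-time estimator of the $(i,j)$ entry is consistent once $n\gg N_{ij}\log p$. Conversely, if $N_{ij}\to\infty$ and $n\le N_{ij}^{1-\varepsilon}$, then no test can distinguish a missing edge from an edge of a fixed strength that depends only on $\varepsilon$ and the eigenvalue bounds. The main step is an example with only $n^{1+\varepsilon}$ nodes, two known hubs, and all other degrees at most $n^{1/2+\varepsilon}$, in which such an edge between the hubs is undetectable.

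## 1. Introduction

A Gaussian graphical model represents a network by the non-zero entries of a precision matrix $\Theta=\Sigma^{-1}$. In high dimensions, $\Theta$ is commonly estimated by the graphical lasso [9]. Under bounded eigenvalues, its Frobenius error is at most of order $\{(p+q)\log p/n\}^{1/2}$ [19]. Many networks contain hubs, that is, nodes of unusually high degree, and several penalties have been designed for them [13, 20].

McGillivray, Khalili and Stephens [14] proposed dividing the adaptive lasso weight of each pair by a power of the product of two estimated row sums. This favours pairs of hubs most of all. They proved consistency when $(p+q)\log p=o(n)$, and correct estimation of the zeros under further conditions. They also studied numerically a variant that is told which nodes are hubs.

Their theory assumes that the eigenvalues of $\Theta$ are at most $\tau_2$ and that every edge has strength at least $\tau_3$. Each row of $\Theta$ then has Euclidean norm at most $\tau_2$, so every degree is at most $(\tau_2/\tau_3)^2$. In a well-conditioned network, a hub of growing degree must therefore have mostly weak edges. We allow weak edges and ask how many observations are needed to find the strong ones.

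For networks of maximum degree $d$, Ren, Sun, Zhang and Zhou [17] showed that $n\gg d\log p$ suffices for entrywise consistency. Their matching lower bound requires $p\ge d^\nu$ for some $\nu>2$, so it does not reach sample sizes above $\sqrt p$. The regression results of Javanmard and Montanari [11] and of Bradic, Fan and Zhu [2] show that low degree at one endpoint can be enough.

Other results concern networks with no sparsity at all. Eldan [8] proved a lower bound of order $p$ when the eigenvalues are unrestricted. Verzelen and Gassiat [22] proved that the explained variance in a dense regression with unknown covariance cannot be estimated when $p\ge n^{1+\varepsilon}$. They also showed, following Dicker [7], that $n\gg\sqrt p$ suffices if the precision matrix of the covariates can be estimated in operator norm. For covariates of degree $s$, operator norm estimation takes about $s^2\log p$ observations [4]. These works leave open whether this cost must be paid for a single entry.

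In this paper, we show that it must, up to an arbitrarily small loss in the exponent, when both endpoints are large hubs. More generally, we find the critical sample size, in the same sense, for every degree profile and every pair of nodes. The lower bound holds with the hubs known, while the matching estimator uses no information about degrees. For instance, if all degrees are at most $p^{0.45}$, the critical sample size is $p^{0.45}$. Removing the degree restriction at just two nodes raises it to $p^{0.9}$ for the edge between them.

Section 2 defines the problem, and Section 3 describes the estimator. The lower and upper bounds are stated in Section 4 and applied to three families of networks in Section 5. Section 6 concludes, and all proofs are in the Appendix.

## 2. Problem Setup

The data form an $n\times p$ matrix $\mathbf X$ whose rows are independent $N(0,\Sigma)$ vectors, and $\Theta=\Sigma^{-1}=(\theta_{ij})$. The degree of node $j$ is the number of $i\ne j$ with $\theta_{ij}\neq0$. We write $\|\cdot\|$ for the Euclidean or operator norm. The symbol $\|\cdot\|_\infty$ denotes the largest absolute entry of a vector, or the largest absolute row sum of a matrix.

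Fix constants $0<\tau_1<\tau_2<\infty$. A *degree profile* is a vector $\mathbf d=(d_1,\dots,d_p)$ of integers with $2\le d_j\le p-1$. Let $\mathcal G(\mathbf d)$ be the set of symmetric matrices with eigenvalues in $[\tau_1,\tau_2]$ in which each node $j$ has degree at most $d_j$. Define

$$
h=\max\big\{m\in\mathbb N:\ \#\{j:d_j\ge\sqrt m\}\ge m\big\},\qquad
N_{ij}=\min\{d_i,\ d_j,\ \max(\sqrt p,\,h)\}. \tag{1}
$$

For a class $\mathcal G$, a pair $i\neq j$ and a strength $\tau>0$, the testing risk is

$$
\mathcal R_n(\mathcal G;i,j,\tau)=\inf_{\varphi}\Big\{\sup_{\Theta\in\mathcal G:\,\theta_{ij}=0}E_\Theta\varphi+\sup_{\Theta\in\mathcal G:\,\theta_{ij}=\tau}E_\Theta(1-\varphi)\Big\}.
$$

The infimum is over all tests $\varphi(\mathbf X)\in[0,1]$. A risk tending to one means that no test improves on guessing. The test may depend on $\mathbf d$, so it knows which nodes can be hubs.

## 3. A Degree-Adaptive Estimator

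For any vectors $u_1,\dots,u_p$, with residuals $r_j=e_j-\Sigma u_j$, we have

$$
\theta_{ij}=e_i^\top u_j+e_j^\top u_i-u_i^\top\Sigma u_j+r_i^\top\Theta r_j. \tag{2}
$$

If $j$ is a large hub, we cannot expect $\|r_j\|$ to be small. We can nevertheless make every coordinate of $r_j$ small. Such a residual has little mass on any small set of nodes. To estimate the last term of (2), it is then enough to estimate $\Theta$ outside such a set.

Put $\lambda=(\log p/n)^{1/2}$ and $\kappa=1-\tau_1/\tau_2$. Let $\operatorname{soft}(x,\mu)$ denote coordinatewise soft thresholding at level $\mu$. The constants $A_0,\dots,A_4$ are chosen sufficiently large, in that order, and depend only on $\tau_1,\tau_2$. If $n<A_0\log p$, set $\widehat\Theta=0$. Otherwise take five disjoint subsamples of size $m=\lfloor n/5\rfloor$, with sample covariance matrices $S_1,\dots,S_5$.

**Step 1 (initial columns).** For each $j$, minimize $\|v\|_1$ subject to $\|S_1v-e_j\|_\infty\le A_1\lambda$, taking $v=0$ if this is infeasible. Let $u_j^0$ be the projection of the solution onto the Euclidean ball of radius $\tau_2$.

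**Step 2 (flattening the residuals).** Let $t_0$ be the first integer with $\kappa^{t_0}\le\lambda$. From the second subsample take disjoint blocks of sizes $\lfloor(1-\kappa)\kappa^tm\rfloor$, $0\le t\le t_0$, with sample covariance matrices $S^{(t)}$. Put $\mu_t=A_2\lambda\sum_{l=0}^t\kappa^{l/2}$ and $\hat r_j^0=e_j-S^{(0)}u_j^0$. Iterate

$$
g_j^t=\operatorname{soft}(\hat r_j^t,\mu_t),\qquad u_j^{t+1}=u_j^t+\tau_1g_j^t,\qquad \hat r_j^{t+1}=\hat r_j^t-\tau_1S^{(t+1)}g_j^t,
$$

and set $u_j=u_j^{t_0}$.

**Step 3 (first correction).** Set $\tilde\theta_{ij}=e_i^\top u_j+e_j^\top u_i-u_i^\top S_3u_j$. Let $\Gamma$ be the symmetric matrix with entries $\tilde\theta_{ij}\mathbf 1\{|\tilde\theta_{ij}|>A_3\lambda\}$.

**Step 4 (deleting nodes).** Start with $J=\{1,\dots,p\}$. While $\|\Gamma_{JJ}\|>8\tau_2$, take a unit eigenvector $w$ for an eigenvalue of largest modulus, and delete one node from $J$, choosing $j$ with probability $w_j^2$. Let $\widehat\Gamma$ equal $\Gamma$ on the final $J\times J$ and zero elsewhere.

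**Step 5 (second correction).** With $\nu=A_4(\lambda+\sqrt p\,\lambda^2)$, set, for $i\le j$,

$$
\hat\theta_{ij}=\hat\theta_{ji}=\tilde\theta_{ij}+\operatorname{soft}\big\{(e_i-S_4u_i)^\top\widehat\Gamma(e_j-S_5u_j),\ \nu\big\}.
$$

The procedure consists of linear programs and polynomially many matrix operations. Step 1 is the CLIME program [3], and Step 3 is the usual debiasing formula [10]. The updates in Step 2 resemble recursive gradient estimators [15]. Step 4 adapts the spectral filter of robust statistics [6], and Step 5 is a second-order correction of the kind used in [7, 18, 22].

## 4. Theoretical Properties

We begin with the example on which the lower bound rests.

**Theorem 1 (An undetectable edge between two hubs).** *Let $0<\varepsilon<1/2$, $0<\eta\le1/2$ and $k=\lceil n^{1+\varepsilon}\rceil$. Let $\mathcal H_n$ be the set of symmetric $(k+2)\times(k+2)$ matrices with $\|\Theta-I\|\le\eta$ in which every node other than $1$ and $2$ has degree at most $n^{1/2+\varepsilon}$. There is $\tau_0=\tau_0(\varepsilon,\eta)>0$ such that, for every fixed $\tau\in(0,\tau_0]$,*

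$$
\mathcal R_n(\mathcal H_n;1,2,\tau)\to1\qquad(n\to\infty).
$$

Here $n\gg\sqrt p$, so both hypotheses must be represented by non-trivial mixtures. We start from dense low-rank perturbations whose effects agree to high order, an idea due to Verzelen and Gassiat [22]. We then add noise that cancels almost all entries between non-hubs exactly, although its first moments do not depend on the entries being cancelled. This uses moment matching, as in [5]. A comparison of Laplace transforms (Lemma 1) handles both steps together.

**Theorem 2 (Lower bound for every profile).** *For every $\varepsilon\in(0,1)$ there is $\tau=\tau(\varepsilon,\tau_1,\tau_2)>0$ with the following property. Along any sequence of degree profiles and pairs $i\ne j$ with $N_{ij}\to\infty$ and $n\le N_{ij}^{1-\varepsilon}$,*

$$
\mathcal R_n(\mathcal G(\mathbf d);i,j,\tau)\to1 .
$$

The theorem covers the estimators of [14] with any initial estimate, exponents and tuning parameters, including the version with known hubs. In this range, a method that estimates zeros correctly with probability tending to one, uniformly over the class, will miss an edge of strength $\tau$ in some network with probability tending to one.

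**Theorem 3 (Upper bound for every profile).** *Suppose that $p\ge3$ and $\log n\le p$. There is $C=C(\tau_1,\tau_2)$ such that, for every degree profile $\mathbf d$ and every $\Theta\in\mathcal G(\mathbf d)$, the estimator of Section 3 satisfies, with probability at least $1-C/p$,*

$$
|\hat\theta_{ij}-\theta_{ij}|\le C\Big(\frac{N_{ij}\log p}{n}\Big)^{1/2}\qquad\text{for all }i,j .
$$

Consequently, suppose that $n>4C^2\tau_3^{-2}\max_{i\neq j}N_{ij}\log p$. On the same event, thresholding $\widehat\Theta$ at $\tau_3/2$ keeps every edge of strength at least $\tau_3$ and selects no false edge.

Theorem 3 also shows that both exponents in Theorem 1 are sharp. The edge becomes detectable if the degree bound is lowered to $n^{1/2-\varepsilon}$, or if the number of nodes is lowered to $n^{1-\varepsilon}$.

**Remark 1.** The strength $\tau$ in Theorem 2 has to depend on $\varepsilon$. This follows from the polynomial approximation idea of Kong and Valiant [12]. Given $\tau$, choose a polynomial, of degree $D$ say, that approximates $1/x$ to within $\tau/4$ on $[1/\tau_2,1/\tau_1]$. Split the sample into $D$ equal parts, with sample covariance matrices $S_1,\dots,S_D$. For $l\le D$,

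$$
S_1\cdots S_l-\Sigma^l=\sum_{t=1}^l\Sigma^{t-1}(S_t-\Sigma)S_{t+1}\cdots S_l .
$$

Repeated use of inequality (12) below bounds each entry of this matrix by $O_P\{\lambda(1+\sqrt p\,\lambda)^{l-1}\}$. This tends to zero when $n\asymp p^{1-\varepsilon}$ with $\varepsilon<1/D$. An edge of strength $\tau$ is then detectable even for the unrestricted profile, for which $N_{ij}=p-1$.

## 5. Examples

We say that an entry has *critical exponent* $\sigma^*$ over a sequence of classes if, as $p\to\infty$ with $n=\lfloor p^\sigma\rfloor$, the following hold:

- for $\sigma>\sigma^*$, the entry can be estimated consistently, uniformly over the class;
- for $0<\sigma<\sigma^*$, its testing risk tends to one for some fixed $\tau>0$.

**Proposition 1.** *Assume that the eigenvalues lie in $[\tau_1,\tau_2]$.*

**(a)** *(Number of edges.) Over networks with at most $p^\beta$ edges, $0<\beta\le2$, every off-diagonal entry has critical exponent*

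$$
\sigma^*=\begin{cases}\beta,&\beta\le1/2,\\ 1/2,&1/2\le\beta\le3/4,\\ 2\beta/3,&3/4\le\beta\le3/2,\\ 1,&\beta\ge3/2.\end{cases}
$$

**(b)** *(Hubs over a sparse background.) Let $\lceil2p^\beta\rceil$ nodes have $d_j=p-1$ and the others have $d_j=\lceil p^\gamma\rceil$, where $0\le\beta<1$ and $0<\gamma<1$. The critical exponent is $\min\{1,\max(1/2,\beta,2\gamma)\}$ for a pair of hubs, and $\gamma$ for every other pair.*

**(c)** *(Power law of index $\alpha>1$.) Let $d_j=\min\{p-1,\lceil2(p/j)^{1/(\alpha-1)}\rceil\}$. The critical exponent of $\theta_{12}$ is $2/(\alpha+1)$ for $\alpha\le3$, and $1/(\alpha-1)$ for $\alpha\ge3$.*

In the setting of (a), the sample size condition of [14] has exponent $\max(1,\beta)$. For finding strong edges, that exponent can thus be lowered at every sparsity level, to $\sigma^*$ and no further. Parts (b) and (c) are asymptotic analogues of the two kinds of network simulated in [14]. Part (b) shows that the pairs most favoured by the row sum weights are those that need the most data.

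## 6. Conclusions

For well-conditioned Gaussian networks, the sample size needed to find a strong edge depends on the degree profile only through the degree bounds at its endpoints, $\sqrt p$, and the index $h$. This holds up to a factor $\log p$ in the upper bound and an arbitrarily small power of $N_{ij}$ in the lower bound. Knowing the hubs does not change the critical exponent.

The results concern individual entries and do not improve the Frobenius rate of [14]. We do not claim that Theorem 3 gives the minimax error above the critical sample size. The estimator was designed to show that the lower bound is sharp, and its finite sample performance has not been examined.

## Appendix

For a symmetric matrix $\Theta$, put $\mathcal E(\Theta,\mathbf X)=\exp\{-\operatorname{tr}(\mathbf X\Theta\mathbf X^\top)/2\}$. If $\Theta$ is positive definite, the data have density $\mathcal E(\Theta,\cdot)/z(\Theta)$ for a normalizing constant $z(\Theta)$. Our first lemma absorbs $z(\Theta)$ into the prior, as is done in planted models [1], and controls the truncation that this requires.

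**Lemma 1.** *For $s=0,1$, let $\pi_s$ be a finite measure on symmetric matrices, and let $\mathcal T_s$ be a measurable set of positive definite matrices. Put $L_s(\mathbf X)=\int\mathcal E(\Theta,\mathbf X)\,\pi_s(d\Theta)$. Let $\mathcal X$ be a measurable set of data matrices with $0<Z_s:=\int_{\mathcal X}L_s<\infty$. Suppose that, for some $\delta\in(0,1)$ and both values of $s$:*

*(a) $P_\Theta(\mathcal X)\ge1-\delta$ for all $\Theta\in\mathcal T_s$;*

*(b) $\int_{\mathcal T_s}\mathcal E(\Theta,\mathbf X)\,\pi_s(d\Theta)\ge(1-\delta)L_s(\mathbf X)$ for all $\mathbf X\in\mathcal X$;*

*(c) $L_s\ge(1-\delta)L_{1-s}$ on $\mathcal X$.*

*Then every test satisfies $\sup_{\mathcal T_0}E_\Theta\varphi+\sup_{\mathcal T_1}E_\Theta(1-\varphi)\ge(1-\delta)^4$.*

**Proof of Lemma 1.** Call the two suprema $\alpha_0$ and $\alpha_1$. Let $Q_s$ have density $\mathbf 1_{\mathcal X}L_s/Z_s$. By (b), Fubini's theorem and (a),

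$$
(1-\delta)\int_{\mathcal X}\varphi L_0\le\int_{\mathcal T_0}z(\Theta)E_\Theta\varphi\,d\pi_0
\le\frac{\alpha_0}{1-\delta}\int_{\mathcal T_0}z(\Theta)P_\Theta(\mathcal X)\,d\pi_0\le\frac{\alpha_0Z_0}{1-\delta}.
$$

Thus $\alpha_0\ge(1-\delta)^2E_{Q_0}\varphi$. In the same way, $\alpha_1\ge(1-\delta)^2E_{Q_1}(1-\varphi)$. By (c), $Q_1\ge(1-\delta)^2Q_0$. Adding the two bounds proves the claim. ∎

The second lemma provides noise that usually cancels a prescribed small number $m$, but whose Laplace transform hardly depends on $m$.

**Lemma 2.** *Let $K\ge1$ be an integer, let $a,m_0>0$, and suppose that $\rho:=2K^{2K}m_0/a\le1/(4K)$. Put $w_l=al/K$ for $1\le|l|\le K$, and $f(t)=1+\rho\sum_le^{tw_l}$. There are positive measures $F_m$ on $[-a,a]$, depending measurably on $m\in\mathbb R$ and each of mass $1+2K\rho$, such that:*

*(i) $|\int e^{tw}F_m(dw)-f(t)|\le(a|t|)^{2K+1}$ whenever $a|t|\le1$;*

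*(ii) if $|m|\le m_0$, then $\int w\,F_m(dw)=0$ and $F_m(\mathbb R\setminus\{-m\})\le4K\rho$.*

**Proof of Lemma 2.** For $|m|>m_0$, take $F_m=\delta_0+\rho\sum_l\delta_{w_l}$.

Now let $|m|\le m_0$, which implies $|m|\le a/(2K)$. Add the node $w_0=-m$. Let $\ell_l$ be the value at zero of the Lagrange basis polynomial of $w_l$ among these $2K+1$ nodes. For $l\ne0$,

$$
|\ell_l|=\frac{|m|}{|w_l+m|}\prod_{l'\ne0,l}\frac{|w_{l'}|}{|w_l-w_{l'}|}\le\frac{2K|m|}{a}K^{2K-1}\le\rho .
$$

Since $\sum_l\ell_l=1$, it follows that $|\ell_0-1|\le1/2$ and $\sum_l|\ell_l|\le2$. Hence

$$
F_m=\ell_0\delta_{-m}+\sum_{l\ne0}(\rho+\ell_l)\delta_{w_l}
$$

is a positive measure. The signed measure $\sum_l\ell_l\delta_{w_l}$ agrees with $\delta_0$ on polynomials of degree at most $2K$. This gives the total mass and, by symmetry of the grid, part (ii). Taylor's theorem bounds the error in (i) by $2e(a|t|)^{2K+1}/(2K+1)!\le(a|t|)^{2K+1}$. ∎

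**Proof of Theorem 1.** Throughout, $n$ is large and $C$ depends only on $\varepsilon$ and $\eta$. All $o(1)$ terms are uniform over the sets involved. Write

$$
\Theta=\begin{pmatrix}\theta_{11}&\theta_{12}&b_1^\top\\ \theta_{12}&\theta_{22}&b_2^\top\\ b_1&b_2&\Omega\end{pmatrix},\qquad \mathbf X=(x_1,x_2,Y),\qquad Y=(y_1,\dots,y_k),\qquad G=\frac{YY^\top}{k}.
$$

Let $\Sigma^Y$ be the lower right $k\times k$ block of $\Sigma$. The indices $i,l$ run over the $k$ non-hubs.

*Step 1: the construction.* Set

$$
K=\lceil8/\varepsilon\rceil,\quad a=n^{-1/2-\varepsilon/2},\quad T=\sqrt n\log n,\quad m_0=\frac{\log^2n}{k},\quad c_r=\frac{\eta r}{32K^2}\quad(1\le r\le K).
$$

Take $\rho$, $f$ and $F_m$ from Lemma 2, which applies because $\rho\to0$. Note that

$$
aT=n^{-\varepsilon/2}\log n,\qquad \rho ak=2K^{2K}\log^2n,\qquad \sum_rc_r\le\eta/32. \tag{3}
$$

The functions $1$ and $t/(1+c_rt)$, $1\le r\le K$, are linearly independent because their poles are distinct. They therefore span the rational functions with denominator $\prod_r(1+c_rt)$ and numerator of degree at most $K$. Evaluating at $t=0$ to find the constant term, we obtain real numbers $\gamma_r$ such that

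$$
\psi(t):=\frac{(1-t)^K}{\prod_r(1+c_rt)}=1+\sum_{r=1}^K\gamma_r\frac{t}{1+c_rt}. \tag{4}
$$

Put $\beta_r=(\tau|\gamma_r|)^{1/2}$ and $\beta_r'=-\operatorname{sgn}(\gamma_r)\beta_r$. Choose $\tau_0\le\eta/4$ so small that $\sum_r\beta_r\le\eta/16$ for all $\tau\le\tau_0$.

To define $\pi_s$, draw independent vectors $v_1,v_1',\dots,v_K,v_K'$ from $N(0,I_k/k)$, and set

$$
M=\sum_rc_r(v_rv_r^\top+v_r'v_r'^\top).
$$

Given these vectors, let $W$ be symmetric with zero diagonal, and give its upper entries the product measure $\prod_{i<l}F_{M_{il}}(dW_{il})$. Then $\pi_s$ is the image of this finite measure under

$$
\theta_{11}=\theta_{22}=1,\quad\theta_{12}=s\tau,\quad\Omega=I+M+W,\quad b_1=\sum_r\beta_rv_r,\quad
b_2=\begin{cases}\sum_r\beta_r'v_r',&s=0,\\ \sum_r\beta_r'v_r,&s=1.\end{cases}
$$

Let $\mathcal T_s$ consist of the matrices in $\mathcal H_n$ that have $\theta_{12}=s\tau$ and satisfy

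$$
\|b_1\|_\infty,\|b_2\|_\infty\le n^{-1/2},\qquad\|\Omega^{-1}\|_\infty\le n^{\varepsilon/4},\qquad\max_{i,l}|(\Sigma^Y-I)_{il}|\le n^{-1/2}. \tag{5}
$$

Let $\mathcal X$ consist of the data matrices whose columns all have squared norm at most $3n$ and which satisfy

$$
\|G-I\|\le n^{-\varepsilon/4},\qquad\max_{i\ne l}|y_i^\top y_l|\le T, \tag{6}
$$

$$
\|Y^\top(I+c_rG)^{-1}x\|_\infty\le\sqrt k\qquad\text{for }x\in\{x_1,x_2\}\text{ and }1\le r\le K. \tag{7}
$$

We verify the three conditions of Lemma 1 with $\delta=o(1)$, in reverse order.

*Step 2: condition (c).* Fix $\mathbf X\in\mathcal X$. Under $\pi_s$,

$$
\begin{aligned}
\log\mathcal E(\Theta,\mathbf X)={}&-\tfrac12\operatorname{tr}(\mathbf X\mathbf X^\top)-s\tau x_1^\top x_2-x_1^\top Yb_1-x_2^\top Yb_2\\
&-\tfrac12\sum_rc_r(\|Yv_r\|^2+\|Yv_r'\|^2)-\sum_{i<l}W_{il}\,y_i^\top y_l .
\end{aligned}
$$

The function $f$ is even and at least one, and $k^2(aT)^{2K+1}\to0$. Lemma 2(i) and (6) therefore give, uniformly in $M$,

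$$
\prod_{i<l}\int e^{-w\,y_i^\top y_l}F_{M_{il}}(dw)=(1+o(1))\prod_{i<l}f(y_i^\top y_l). \tag{8}
$$

The product on the right involves neither $s$ nor the Gaussian vectors. For $v\sim N(0,I_k/k)$, $c\ge0$ and $z\in\mathbb R^n$, completing the square gives

$$
E\exp\big(-z^\top Yv-\tfrac c2\|Yv\|^2\big)=\det(I+cG)^{-1/2}\exp\big\{\tfrac12z^\top G(I+cG)^{-1}z\big\}. \tag{9}
$$

For $s=0$, the vectors $v_r$ and $v_r'$ have $z=\beta_rx_1$ and $z=\beta_r'x_2$, respectively. For $s=1$, they have $z=\beta_rx_1+\beta_r'x_2$ and $z=0$. In the ratio $L_1/L_0$, only the terms involving both hubs remain. Since $\beta_r\beta_r'=-\tau\gamma_r$, identity (4) yields

$$
\frac{L_1(\mathbf X)}{L_0(\mathbf X)}=(1+o(1))\exp\{-\tau x_1^\top\psi(G)x_2\}.
$$

By (6), $|x_1^\top\psi(G)x_2|\le3n\|G-I\|^K\le3/n$. This proves (c). Formulas (8) and (9) also show that $L_s$ is positive and bounded on $\mathcal X$.

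*Step 3: condition (b).* Fix $\mathbf X\in\mathcal X$. Weight the measure of Step 1 by $\mathcal E(\Theta,\mathbf X)/L_s(\mathbf X)$, which makes it a probability measure. We must show that $\Theta\in\mathcal T_s$ with probability $1-o(1)$ under this measure.

By (8), the joint density of the $2K$ vectors is within a factor $1+o(1)$ of that of independent Gaussian vectors. With $c$ and $z$ as in (9), these have means and covariances

$$
-k^{-1}Y^\top(I+cG)^{-1}z\qquad\text{and}\qquad(kI+cY^\top Y)^{-1}\preceq I/k .
$$

By (7), every coordinate of each mean is at most $1/(8\sqrt k)$ in absolute value. Gaussian tail bounds now show that, with probability $1-o(1)$, each of the $2K$ vectors satisfies $\|v\|\le2$ and $\|v\|_\infty\le\log n/\sqrt k$. On this event, for $b\in\{b_1,b_2\}$,

$$
\|M\|\le\eta/4,\qquad\max_{i,l}|M_{il}|\le m_0,\qquad\|b\|\le\eta/8,\qquad\|b\|_\infty\le\sqrt{m_0}\le n^{-1/2}. \tag{10}
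$$

Condition on such vectors. The $W_{il}$, $i<l$, are then independent, with laws proportional to $e^{-w\,y_i^\top y_l}F_{M_{il}}(dw)$. The exponential factor is $1+O(aT)$ on $[-a,a]$. Lemma 2(ii) gives $\int w\,dF_{M_{il}}=0$ and $\int|w|\,dF_{M_{il}}\le C\rho a$, and hence

$$
P(W_{il}\ne-M_{il})\le C\rho,\qquad|EW_{il}|\le C\rho a^2T,\qquad EW_{il}^2\le C\rho a^2 .
$$

Since $\rho k\ge\sqrt n$, Chernoff's bound shows that, with probability $1-o(1)$, each row has at most $C\rho k$ off-diagonal entries with $W_{il}\ne-M_{il}$. All other off-diagonal entries of $\Omega$ are zero. So every non-hub has degree at most $C\rho k+2\le n^{1/2+\varepsilon}$, and

$$
\|W\|_\infty\le km_0+C\rho ka\le C\log^2n .
$$

We next use the matrix Bernstein inequality [21]. For independent centred symmetric $k\times k$ matrices $U_j$ with $\|U_j\|\le B$ and $\|\sum_jEU_j^2\|\le\sigma^2$, it states that

$$
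P\Big(\Big\|\sum_jU_j\Big\|\ge x\Big)\le2k\exp\Big\{-\frac{x^2}{2\sigma^2+2Bx/3}\Big\}.
$$

Apply it to the matrices $(W_{il}-EW_{il})(e_ie_l^\top+e_le_i^\top)$, with $B=2a$, $\sigma^2=Ca\log^2n$ and $x=n^{-1/4}$. The bound tends to zero. By (3), we also have $\|EW\|\le Ck\rho a^2T\le Cn^{-\varepsilon/2}\log^3n$. Thus, with probability $1-o(1)$,

$$
\|W\|\le n^{-\varepsilon/4},\qquad\|W\|_\infty\le C\log^2n. \tag{11}
$$

It follows from (10) and (11) that $\|\Theta-I\|\le\tau+\|b_1\|+\|b_2\|+\|M\|+\|W\|\le\eta$. Hence $\Theta\in\mathcal H_n$, and it remains to check the last two bounds in (5).

In the Neumann series for $(I+W)^{-1}$, use $\|W^j\|_\infty\le(C\log^2n)^j$ for $j<K$, and $\|W^j\|_\infty\le\sqrt k\,n^{-j\varepsilon/4}$ for $j\ge K$. This gives $\|(I+W)^{-1}\|_\infty\le C\log^{2K}n$. Each row of $M\Omega^{-1}$ has Euclidean norm at most $2\sqrt k\,m_0$, so $\|M\Omega^{-1}\|_\infty\le2\log^2n$. The identity

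$$
\Omega^{-1}=(I+W)^{-1}(I-M\Omega^{-1})
$$

now gives $\|\Omega^{-1}\|_\infty\le n^{\varepsilon/4}$.

Finally, put $\Delta=\Theta-I$, so that $\Sigma-I=-\Delta+\Delta\Sigma\Delta$. A non-hub column of $\Delta$ has squared norm at most

$$
2a\|W\|_\infty+2km_0^2+2m_0\le Ca\log^2n .
$$

Since $\|\Sigma\|\le2$, we obtain $|(\Sigma^Y-I)_{il}|\le a+m_0+Ca\log^2n\le n^{-1/2}$. This proves (b).

*Step 4: condition (a).* Fix $\Theta\in\mathcal T_s$. Let

$$
\xi_i=b_{1i}x_1+b_{2i}x_2+Y\Omega e_i
$$

be the column of $\mathbf X\Theta$ belonging to non-hub $i$. It has law $N(0,\Omega_{ii}I_n)$. Because $\Theta\Sigma=I$, it is independent of the columns of $\mathbf X$ other than $y_i$. All variances are at most two. Hence, with probability $1-o(1)$, all columns of $\mathbf X$ and all $\xi_i$ have squared norm at most $3n$.

By (5), $|E\,y_i^\top y_l|\le\sqrt n$ for $i\ne l$. Bernstein's inequality and a union bound give the second part of (6) with probability $1-o(1)$.

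For a unit vector $u\in\mathbb R^n$, we have $Y^\top u\sim N(0,\Sigma^Y)$. The mean of $u^\top Gu$ is therefore within $n^{-1/2}$ of one. A deviation from this mean larger than $n^{-\varepsilon/4}/4$ has probability at most $2\exp(-n^{1+\varepsilon/2}/C)$. A union bound over a $1/4$-net of size at most $9^n$ gives the first part of (6).

For (7), fix $c=c_r$ and $x\in\{x_1,x_2\}$, and put

$$
R=(I+cG)^{-1},\qquad R_i=(I+cG-cy_iy_i^\top/k)^{-1},\qquad\omega=Y^\top Rx .
$$

Both $R$ and $R_i$ have norm at most one, and $R=R_i-(c/k)R_iy_iy_i^\top R$. Computing $\xi_i^\top Rx$ in two ways gives

$$
(\Omega\omega)_i+b_{1i}x_1^\top Rx+b_{2i}x_2^\top Rx=\xi_i^\top R_ix-\frac ck(\xi_i^\top R_iy_i)\,\omega_i .
$$

The vector $R_ix$ is independent of $\xi_i$, so $\max_i|\xi_i^\top R_ix|\le T$ with probability $1-o(1)$. On these events, (5) yields

$$
\|\omega\|_\infty\le n^{\varepsilon/4}\|\Omega\omega\|_\infty\le n^{\varepsilon/4}\big(T+6\sqrt n+3n^{-\varepsilon}\|\omega\|_\infty\big).
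$$

Therefore $\|\omega\|_\infty\le4n^{\varepsilon/4}T\le\sqrt k$, which proves (a).

Since $I\in\mathcal T_0$, condition (a) shows that the bounded set $\mathcal X$ has positive Lebesgue measure. Thus $0<Z_s<\infty$, and Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** Put $\eta=\min\{1/2,(\tau_2-\tau_1)/(\tau_2+\tau_1)\}$. It suffices to construct matrices with $\|\Theta-I\|\le\eta$, since multiplying them by $(\tau_1+\tau_2)/2$ places their eigenvalues in $[\tau_1,\tau_2]$. Before this rescaling, take $\tau=\min\{\tau_0(\varepsilon/2,\eta),\eta^2/8\}$.

Relabel the pair as $(1,2)$ and write $N=N_{12}$. Further observations cannot increase the risk, so we may assume that $n=\lfloor N^{1-\varepsilon}\rfloor$. Passing to subsequences, we consider two cases.

*Case 1: $N>\sqrt p$.* Then $N=\min(d_1,d_2,h)$. For large $N$,

$$
k=\lceil n^{1+\varepsilon/2}\rceil\le N-2,\qquad n^{1/2+\varepsilon/2}\le\sqrt N\le\sqrt h .
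$$

Choose $k$ nodes other than $1$ and $2$ with $d_l\ge\sqrt h$. Place the networks of Theorem 1, with parameter $\varepsilon/2$, on these nodes and the pair. Let all remaining coordinates be independent standard normal variables, which carry no information about the hypothesis. All degree bounds hold, so Theorem 1 gives the claim.

*Case 2: $N\le\sqrt p$.* This case uses a standard argument with a hidden neighbourhood, as in [17, 22]. Put $k=\lfloor N\rfloor-1$, and fix $k$ disjoint groups of $k$ nodes outside the pair. Form a set $U$ by choosing one node uniformly from each group, and put $b=(2\tau/k)^{1/2}\mathbf 1_U$.

The null hypothesis is $\Theta=I$. Under the alternative, $X_1$ and $X_2$ are independent standard normal variables, and the other coordinates equal $b(X_1+X_2)/\sqrt2$ plus independent standard normal noise. Then $\theta_{12}=\|b\|^2/2=\tau$ and $\|\Theta-I\|\le2\tau+\sqrt{2\tau}\le\eta$. The two hubs have degree $k+1$, and all other degrees are at most two.

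Let $(U',b')$ be an independent copy of $(U,b)$, so that $|U\cap U'|$ is binomial with parameters $k$ and $1/k$. The chi-square divergence of the mixture from the null satisfies

$$
1+\chi^2=E(1-2b^\top b')^{-n/2}\le E\exp\Big(\frac{4\tau n}{k}|U\cap U'|\Big)\le\exp(e^{4\tau n/k}-1)\to1,
$$

because $n/k\to0$. The total variation distance therefore tends to zero, and the risk tends to one. ∎

**Proof of Theorem 3.** Constants now depend only on $\tau_1$ and $\tau_2$. If $n<A_0\log p$, the claim follows from $|\theta_{ij}|\le\tau_2$. Assume therefore that $n\ge A_0\log p$.

We use two facts about a Gaussian sample covariance matrix $S$ based on $m'\ge C\log p$ observations. First, Bernstein's inequality gives, for fixed $x$ and $y$,

$$
P\big\{|x^\top(S-\Sigma)y|>C\|x\|\|y\|(\log p/m')^{1/2}\big\}\le2p^{-5}. \tag{12}
$$

Second, by Theorem 1 of [16], with probability at least $1-Ce^{-m'/C}$,

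$$
(v^\top Sv)^{1/2}\ge\tfrac14\|\Sigma^{1/2}v\|-9\max_j\Sigma_{jj}^{1/2}(\log p/m')^{1/2}\|v\|_1\quad\text{for all }v. \tag{13}
$$

Each block in Step 2 of the estimator has at least $(n\log p)^{1/2}/C$ observations, so (12) applies to it when $A_0$ is large. We apply (12) conditionally on the earlier subsamples, $O\{p^2(t_0+1)\}=O(p^3)$ times in all. The total failure probability is $O(1/p)$, and we work on the event where these bounds hold.

*The initial columns.* By (12), the column $\Theta e_j$ is feasible in Step 1. The difference $v$ between the minimizer and $\Theta e_j$ therefore satisfies

$$
\|v\|_1\le2(d_j+1)^{1/2}\|v\|,\qquad v^\top S_1v\le2A_1\lambda\|v\|_1 .
$$

If $\lambda^2d_j$ is below a small constant, (13) gives $\|v\|\le C\lambda\sqrt{d_j}$. The projection does not increase the error, and it leaves an error of at most $2\tau_2$ in every case. Thus, writing $r_j^t=e_j-\Sigma u_j^t$,

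$$
\|r_j^0\|\le C\min(1,\lambda\sqrt{d_j}). \tag{14}
$$

*The flattened residuals.* Drop the index $j$. Put $\zeta^0=(\Sigma-S^{(0)})u^0$ and $\zeta^{t+1}=\tau_1(\Sigma-S^{(t+1)})g^t$, so that $\hat r^t=r^t+\sum_{l\le t}\zeta^l$. We show by induction that, for $0\le t\le t_0$,

$$
\|\zeta^t\|_\infty\le A_2\lambda\kappa^{t/2},\qquad\|g^t\|\le\kappa^t\|r^0\|. \tag{15}
$$

The norm $\|g^t\|$ is the distance from $\hat r^t$ to the cube $[-\mu_t,\mu_t]^p$. Together with (12), this proves (15) for $t=0$.

Suppose that (15) holds at $t$. By (12) and (14), for large $A_2$,

$$
\|\zeta^{t+1}\|_\infty\le C\lambda\kappa^{-(t+1)/2}\|g^t\|\le A_2\lambda\kappa^{(t+1)/2}.
$$

Moreover,

$$
\hat r^{t+1}=(\hat r^t-g^t+\zeta^{t+1})+(I-\tau_1\Sigma)g^t .
$$

The first term lies in the cube of radius $\mu_{t+1}$, and the second has norm at most $\kappa\|g^t\|$. This completes the induction.

It follows that $\|r^{t_0}\|_\infty\le\|g^{t_0}\|+2\mu_{t_0}\le C\lambda$ and $\|u^{t_0}-u^0\|\le\tau_2\|r^0\|$. The final vectors therefore satisfy

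$$
\|u_j\|\le C,\qquad\|r_j\|_\infty\le C\lambda,\qquad\|r_j\|\le C\min(1,\lambda\sqrt{d_j}). \tag{16}
$$

*The two corrections.* By (2) and (12),

$$
|\tilde\theta_{ij}+r_i^\top\Theta r_j-\theta_{ij}|\le C\lambda. \tag{17}
$$

The quantity thresholded in Step 5 differs from $r_i^\top\widehat\Gamma r_j$ by

$$
(e_i-S_4u_i)^\top\widehat\Gamma(\Sigma-S_5)u_j+u_i^\top(\Sigma-S_4)\widehat\Gamma r_j .
$$

We always have $\|\widehat\Gamma\|\le8\tau_2$. Applying (12) coordinatewise gives $\|e_i-S_4u_i\|\le C(1+\sqrt p\,\lambda)$. Two more applications of (12) bound the displayed difference by $\nu$ when $A_4$ is large.

After soft thresholding, the correction is thus at most $|r_i^\top\widehat\Gamma r_j|$ in absolute value, and it lies within $2\nu$ of $r_i^\top\widehat\Gamma r_j$. Combining these facts with (16) and (17) gives both

$$
|\hat\theta_{ij}-\theta_{ij}|\le C\lambda+C\|r_i\|\|r_j\|\le C\min\big(1,\lambda\sqrt{d_i},\lambda\sqrt{d_j}\big) \tag{18}
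$$

and

$$
|\hat\theta_{ij}-\theta_{ij}|\le C(\lambda+\sqrt p\,\lambda^2)+|r_i^\top(\Theta-\widehat\Gamma)r_j|. \tag{19}
$$

It remains to bound the error by $C\lambda\{\max(\sqrt p,h)\}^{1/2}$. In view of (18), we may assume that $\lambda^2\max(\sqrt p,h)$ is below a small constant.

*The deletion step.* Let $H=\{j:d_j\ge\sqrt{h+1}\}$, so that $|H|\le h$ by (1). For $i,j\notin H$, (16) and (17) give

$$
|\tilde\theta_{ij}-\theta_{ij}|\le C\lambda+C\lambda^2\sqrt{h+1}\le A_3\lambda .
$$

On $H^c\times H^c$, the matrix $\Gamma-\Theta$ therefore vanishes wherever $\Theta$ does, and its other entries are at most $2A_3\lambda$ in absolute value. Bounding the norm of this symmetric matrix by its row sums gives

$$
\|(\Gamma-\Theta)_{H^cH^c}\|\le C\lambda\sqrt h\le\tau_2. \tag{20}
$$

Consider one iteration of Step 4, with $\Lambda=\|\Gamma_{JJ}\|>8\tau_2$. Restricting the eigenvalue equation to $J\setminus H$ and using (20), we find

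$$
\Lambda\|w_{J\setminus H}\|\le2\tau_2+\Lambda\|w_{J\cap H}\| .
$$

Since $\|w_{J\setminus H}\|\ge1-\|w_{J\cap H}\|$, this implies $\|w_{J\cap H}\|\ge3/8$. Each deletion therefore removes a node of $H$ with conditional probability at least $1/8$. This can happen at most $h$ times. By comparison with a binomial variable, there are at most $C(h+\log p)$ deletions with probability at least $1-1/p$.

For the final $J$, put $B=H\cup J^c$. The restrictions of $r_i$ and $r_j$ to $B$ have norm at most $C\lambda|B|^{1/2}$ by (16). Use (20) on $B^c\times B^c$, and use $\|\Theta-\widehat\Gamma\|\le9\tau_2$ for the other blocks. This gives

$$
|r_i^\top(\Theta-\widehat\Gamma)r_j|\le C\lambda(h+\log p)^{1/2}.
$$

Finally, $\log p\le\sqrt p$ and $\sqrt p\,\lambda^2\le\lambda p^{1/4}$. Substitution in (19) completes the proof. ∎

**Proof of Proposition 1.** In (b) we have $h\asymp\max\{p^\beta,\min(p^{2\gamma},p)\}$, and in (c) we have $h\asymp p^{2/(\alpha+1)}$. Both parts follow from (1) and Theorems 2 and 3.

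For (a), consider a network with at most $q=p^\beta$ edges. Let $d_j$ be the larger of two and the degree of node $j$. Then $d_j\le\max(2,q)$. If $h>4$, counting edges gives $h^{3/2}\le2q$. Hence

$$
N_{ij}\le C\min\{q,\ \max(\sqrt p,q^{2/3}),\ p\}.
$$

The estimator does not depend on the profile, so Theorem 3 gives uniform consistency for $\sigma>\sigma^*$.

For the converse, note that $\sigma^*=\max\{\min(\beta,1/2),\min(2\beta/3,1)\}$. If $\sigma<\min(\beta,1/2)$, use the construction in Case 2 of Theorem 2 with $k=\lfloor p^{\sigma'}\rfloor$, where $\sigma<\sigma'<\min(\beta,1/2)$. It has at most $2k+1\le q$ edges. If $\sigma<\min(2\beta/3,1)$, use Theorem 1 with $\varepsilon$ so small that

$$
\sigma(1+\varepsilon)<1\qquad\text{and}\qquad\sigma(3/2+2\varepsilon)<\beta .
$$

For large $p$, these networks have at most $p$ nodes and at most $kn^{1/2+\varepsilon}+1\le q$ edges. Adding isolated nodes and rescaling as before finishes the proof. ∎

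## References

[1] D. Achlioptas, A. Coja-Oghlan, Algorithmic barriers from phase transitions, Proceedings of the 49th IEEE Symposium on Foundations of Computer Science (2008) 793–802.

[2] J. Bradic, J. Fan, Y. Zhu, Testability of high-dimensional linear models with nonsparse structures, Annals of Statistics 50 (2022) 615–639.

[3] T. T. Cai, W. Liu, X. Luo, A constrained $\ell_1$ minimization approach to sparse precision matrix estimation, Journal of the American Statistical Association 106 (2011) 594–607.

[4] T. T. Cai, W. Liu, H. H. Zhou, Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation, Annals of Statistics 44 (2016) 455–488.

[5] T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Annals of Statistics 39 (2011) 1012–1041.

[6] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart, Robust estimators in high dimensions without the computational intractability, SIAM Journal on Computing 48 (2019) 742–864.

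[7] L. H. Dicker, Variance estimation in high-dimensional linear models, Biometrika 101 (2014) 269–284.

[8] R. Eldan, An efficiency upper bound for inverse covariance estimation, arXiv:1112.0669.

[9] J. Friedman, T. Hastie, R. Tibshirani, Sparse inverse covariance estimation with the graphical lasso, Biostatistics 9 (2008) 432–441.

[10] J. Janková, S. van de Geer, Confidence intervals for high-dimensional inverse covariance estimation, Electronic Journal of Statistics 9 (2015) 1205–1229.

[11] A. Javanmard, A. Montanari, Debiasing the lasso: optimal sample size for Gaussian designs, Annals of Statistics 46 (2018) 2593–2622.

[12] W. Kong, G. Valiant, Estimating learnability in the sublinear data regime, Advances in Neural Information Processing Systems 31 (2018).

[13] Q. Liu, A. Ihler, Learning scale free networks by reweighted $\ell_1$ regularization, Proceedings of the 14th International Conference on Artificial Intelligence and Statistics (2011) 40–48.

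[14] A. McGillivray, A. Khalili, D. A. Stephens, Estimating sparse networks with hubs, arXiv:1904.09394.

[15] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč, SARAH: a novel method for machine learning problems using stochastic recursive gradient, Proceedings of the 34th International Conference on Machine Learning (2017) 2613–2621.

[16] G. Raskutti, M. J. Wainwright, B. Yu, Restricted eigenvalue properties for correlated Gaussian designs, Journal of Machine Learning Research 11 (2010) 2241–2259.

[17] Z. Ren, T. Sun, C.-H. Zhang, H. H. Zhou, Asymptotic normality and optimalities in estimation of large Gaussian graphical models, Annals of Statistics 43 (2015) 991–1026.

[18] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008) 335–421.

[19] A. Rothman, P. J. Bickel, E. Levina, J. Zhu, Sparse permutation invariant covariance estimation, Electronic Journal of Statistics 2 (2008) 494–515.

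[20] K. M. Tan, P. London, K. Mohan, S.-I. Lee, M. Fazel, D. Witten, Learning graphical models with hubs, Journal of Machine Learning Research 15 (2014) 3297–3331.

[21] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12 (2012) 389–434.

[22] N. Verzelen, E. Gassiat, Adaptive estimation of high-dimensional signal-to-noise ratios, Bernoulli 24 (2018) 3683–3710.
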